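# Sparse Value-Equivalent Models of Finite MDPs: Size Scales with Control Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate value equivalence says what a model of limited capacity should get right, but not how much capacity this takes. We study that question for finite discounted MDPs with known dynamics and values in $[0,1]$. The size of a model is its number of nonzero transition probabilities, and all bounds below suppress polylogarithmic factors.

Sampling achieves error $\epsilon$ with size $|\mathcal S||\mathcal A|H/\epsilon^2$, where $H$ is the horizon. We show that $H$ can be replaced by the information the agent uses for control. Fix finite sets of rewards, functions and policies, where each policy has cumulative KL divergence at most $\kappa\ge1$ from a reference policy. Then one kernel of size $|\mathcal S||\mathcal A|\kappa/\epsilon^2$ is approximately value equivalent at every order and from every state.

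The construction also supports planning over all policies, for a finite set of rewards. With KL regularization at a fixed temperature, the size is only polylogarithmic in $H$. Without regularization, and with a fixed number of actions, size $|\mathcal S|(\chi/\epsilon^2+\chi^2/\epsilon)$ suffices, where $\chi\ge1$ bounds the cumulative mutual information between actions and next states. For two actions and sufficiently many states, a lower bound matches the first result, and matches the last when $\epsilon\le1/\chi$.

## 1 Introduction

A model-based agent can rarely afford a full copy of its environment. The value equivalence principle [2, 3] asks it to preserve only the Bellman updates of chosen policies on chosen functions. Grimm, Barreto and Singh [1] allowed these updates to hold up to a tolerance, obtaining approximate value equivalence (AVE). They bounded the planning loss of AVE models and observed experimentally that limited capacity changes which AVE class an agent should aim for. Their theory does not say how large a model must be to belong to a given class.

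The horizon appears to be the main obstacle. Their bounds let a one-step error grow by a factor of $H$ [1, Corollary 1]. Sharp analyses of sampled models reduce this factor to $\sqrt H$, which still requires about $H/\epsilon^2$ successors per state-action pair [5–7]. Planning adds a second obstacle, since an optimizer seeks out the places where the model is too optimistic.

We show that a suitably built model is costly to exploit. To collect its errors, a policy must keep steering the state distribution away from where the dynamics would spread it, and steering takes information. This leads to three results, each for a finite MDP with known dynamics and a finite set of rewards.

- **Equivalence.** For finite sets of functions and of policies that use at most $\kappa$ nats, AVE at all orders needs $\tilde O((1+\kappa)/\epsilon^2)$ transitions per pair on average (Theorem 1).
- **Planning.** An optimal policy of a sparse model is near-optimal in the environment if the objective is KL-regularized (Theorem 2) or if actions have bounded cumulative influence (Theorem 3). In both cases the horizon enters the size only through logarithms.
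- **Necessity.** Linear dependence on information is unavoidable in the worst case, however the transitions are chosen (Theorem 4).

## 2 Background

The environment has finite state and action sets $\mathcal S$ and $\mathcal A$, a transition kernel $P$, and a discount $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$ and $n=|\mathcal S||\mathcal A|\ge2$. A kernel is a matrix with rows $i=(s,a)$ and columns $j\in\mathcal S$. Its *size* is its number of nonzero entries.

A *task* is a reward $r:\mathcal S\times\mathcal A\to[0,1-\gamma]$, so values lie in $[0,1]$. Functions in a set $\mathcal V$ map $\mathcal S$ to $[0,1]$. Policies are stationary, $\mathcal T_\pi v=r_\pi+\gamma P_\pi v$, and $\|\cdot\|$ is the maximum norm.

A model pairs the task's reward with a kernel $\tilde P$, and tildes mark quantities computed in the model. The AVE classes of [1] are

$$\mathbb M^k(\Pi,\mathcal V;\epsilon)=\{\tilde m:\|\tilde{\mathcal T}_\pi^kv-\mathcal T_\pi^kv\|\le\epsilon\ \ \forall\pi\in\Pi,\ v\in\mathcal V\},$$

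$$\mathbb M^\infty(\Pi;\epsilon)=\{\tilde m:\|\tilde v_\pi-v_\pi\|\le\epsilon\ \ \forall\pi\in\Pi\}.$$

We want one kernel to serve a whole set $\mathcal R$ of tasks. Planning for a single known task needs almost no capacity, since two successors per pair can reproduce $Pv_*$.

Throughout, $\epsilon\in(0,1)$. The notation $\tilde O$ hides factors polylogarithmic in all parameters, including $H$, $|\mathcal R|$, $|\Pi|$ and $|\mathcal V|$.

## 3 Sparse approximate value equivalence

We measure a policy by how far it departs from a reference policy $\pi_0$.

**Definition 1 (Information).** Let $\mathrm{kl}_\pi(s)=\mathrm{KL}(\pi(\cdot|s)\,\|\,\pi_0(\cdot|s))$. For a kernel $Q$, let

$$h^Q_\pi(s)=\mathbb E_{\pi,Q}\Big[\sum_{t\ge0}\gamma^t\,\mathrm{kl}_\pi(S_t)\ \Big|\ S_0=s\Big].$$

The *information* of $\pi$ is $\|h_\pi^P\|$.

A policy may differ from $\pi_0$ at every step and still use little information. Changing all action probabilities by a relative amount $O(H^{-1/2})$ costs $O(1)$ nats. At the other extreme, every policy has information at most $H\log|\mathcal A|$ relative to the uniform policy.

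**Theorem 1.** *Let $\mathcal R$, $\mathcal V$ and $\Pi$ be finite sets of tasks, functions and policies. Suppose every $\pi\in\Pi$ has information at most $\kappa$. Then there is a kernel $\tilde P$ of size $\tilde O(n(1+\kappa)/\epsilon^2)$ such that, for every $r\in\mathcal R$,*

$$(r,\tilde P)\in\mathbb M^\infty(\Pi;\epsilon)\cap\bigcap_{k\ge1}\mathbb M^k(\Pi,\mathcal V;\epsilon).$$

The kernels in Theorems 1–3 are random and use only transitions present in $P$. They succeed with probability $1-\delta$ at a cost polylogarithmic in $1/\delta$. The construction uses the cardinalities of the finite sets, but never their members.

To build the kernel, we weight each transition by the flow that $\pi_0$ sends through it and split the resulting graph into expanders. We replace each expander by an average of random forests with exactly the same inflows and outflows. A distribution that is spread evenly over an expander then incurs no error there.

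Our main estimate bounds the one-step error by two quantities: the variance of the function being predicted, and the relative entropy that the state distribution loses in that step. Over a trajectory the variances sum to $O(1)$. The entropy losses sum to $O(\log(nH)+\kappa)$, because only the policy can restore what the dynamics dissipate.

## 4 Planning with sparse models

Theorem 1 concerns policies fixed before the kernel is drawn. A planner chooses among all policies after seeing the kernel, so it needs a separate guarantee.

**Definition 2 (Sufficiency).** A kernel is *$\epsilon$-sufficient* for an objective if every policy within $\epsilon/(2H)$ of optimal in the model is within $\epsilon$ of optimal in the environment. Both comparisons are made at all states.

For the ordinary objective this implies $\|v_*-v_{\tilde\pi_*}\|\le\epsilon$, the criterion of [1]. We first treat the regularized objective $v_\pi-\lambda h_\pi$. In the model, both terms are computed with $\tilde P$.

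**Theorem 2.** *For any reference policy, any $\lambda\in(0,1]$ and any finite set $\mathcal R$ of tasks, there is a kernel of size*

$$\tilde O\Big(n\Big(\frac1{\lambda\epsilon^2}+\frac1{\lambda^2\epsilon}\Big)\Big)$$

*that is $\epsilon$-sufficient for the $\lambda$-regularized objective of every task in $\mathcal R$.*

In particular, the model's regularized optimal policy $\hat\pi$ satisfies $v_{\hat\pi}\ge v_\pi-\lambda h^P_\pi-\epsilon$ for every policy $\pi$.

Regularization is unnecessary when the environment itself limits how much an agent can steer.

**Definition 3 (Influence).** Let $I(s)$ be the mutual information between a uniformly random action at $s$ and the next state. The *influence* of the environment is

$$\max_{\pi,s}\ \mathbb E_{\pi,P}\Big[\sum_{t\ge0}\gamma^tI(S_t)\ \Big|\ S_0=s\Big].$$

**Theorem 3.** *Suppose the influence is at most $\chi$, where $\chi\ge1$, and let $\mathcal R$ be a finite set of tasks.*

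1. *For any finite $\Pi$ and $\mathcal V$, the conclusion of Theorem 1 holds with size $|\mathcal A|^{O(1)}\,\tilde O(|\mathcal S|\chi/\epsilon^2)$.*
2. *Some kernel of size $|\mathcal A|^{O(1)}\,\tilde O\big(|\mathcal S|(\chi/\epsilon^2+\chi^2/\epsilon)\big)$ is $\epsilon$-sufficient for the ordinary objective of every task in $\mathcal R$.*

For example, consider a controlled diffusion with bounded drift and nondegenerate noise that does not depend on the action. Its Euler discretization with step $\Delta t$, rounded to a finite grid, has $I(s)=O(\Delta t)$ and $H=\Theta(1/\Delta t)$. Its influence therefore stays bounded as the step shrinks. The number of transitions per state in Theorem 3 grows polylogarithmically, whereas the sampling bound grows like $1/\Delta t$.

## 5 The capacity that control requires

The next result applies to all kernels on the given states, including those with transitions absent from $P$.

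**Theorem 4.** *Let $K\ge2$ and $D$ be powers of two, and let $G\ge1$ be an integer with $GD\le K$. Put $d=1+\log_2K$, $\kappa=3Gd$ and $\epsilon=1/(256\sqrt D)$. For every $H\ge4Gd$ there exist*

- *an environment with two actions, at most $7K$ states and influence at most $\kappa$, and*
- *sets $\mathcal R$ and $\Pi$ of cardinality $K^{O(1)}$, where each policy has information at most $\kappa$ relative to the uniform policy,*

*with the following property. Suppose that either (a) $(r,\tilde P)\in\mathbb M^\infty(\Pi;\epsilon)$ for all $r\in\mathcal R$, or (b) $\tilde P$ is $\epsilon$-sufficient for the ordinary objective of all $r\in\mathcal R$. Then $\tilde P$ has size*

$$\Omega\Big(\frac{|\mathcal S|\,\kappa}{\epsilon^2\log^2(|\mathcal S|H)}\Big).$$

This covers the range $\log|\mathcal S|\lesssim\kappa\lesssim\min\{H,\epsilon^2|\mathcal S|\}$ with $\epsilon\le1/256$. In that range, for two actions, Theorems 1 and 3(1) are optimal up to logarithms. So is Theorem 3(2) when $\epsilon\le1/\chi$.

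## 6 Related work

Value equivalence [1–3] and value-aware model learning [4] specify which predictions a model should preserve. To our knowledge, the best previous general size bounds for our setting come from empirical models [5–7]. Their linear dependence on $H$ is optimal as a sample complexity. Liu [8] studies the sample complexity of the regularized objective. We ask how compactly known dynamics can be represented, so our bounds do not conflict with those results. The total-variance argument in Lemma 1 follows [5].

The closest constructions come from graph sparsification. We borrow expander decomposition from Spielman and Teng [9], and preservation of degrees from Cohen et al. [10] and Chu et al. [11]. Ahmadinejad et al. [12] use the same bipartite view to preserve long random walks. Their guarantees concern uncontrolled chains, in norms weighted by the stationary distribution. Ours hold from every start state and against an optimizing controller. Our random forests are the dependent rounding of Gandhi et al. [13].

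Information costs for policies are standard [14, 15], and $I(s)$ is at most the one-step empowerment of [16]. The idea that information limits a controller's ability to reduce entropy appears in Touchette and Lloyd [17]. Lemma 6 is a channel upgrading in the sense of Tal and Vardy [18]. The Fourier decoding in Theorem 4 follows Dwork and Yekhanin [19].

## 7 Conclusion

For finite MDPs and finite sets of tasks, policies and functions, the worst-case size of an AVE model is governed by control information, up to logarithmic factors. Planning admits similar bounds under regularization or bounded influence.

The construction requires $P$, and we have not optimized its logarithmic factors. We do not know whether the term $\chi^2/\epsilon$ can be removed, or what the best dependence on $|\mathcal A|$ is in Theorem 3. We do not claim that Theorem 2 is tight.

## References

[1] C. Grimm, A. Barreto, S. Singh. Approximate value equivalence. NeurIPS, 2022.

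[2] C. Grimm, A. Barreto, S. Singh, D. Silver. The value equivalence principle for model-based reinforcement learning. NeurIPS, 2020.

[3] C. Grimm, A. Barreto, G. Farquhar, D. Silver, S. Singh. Proper value equivalence. NeurIPS, 2021.

[4] A. Farahmand, A. Barreto, D. Nikovski. Value-aware loss function for model-based reinforcement learning. AISTATS, 2017.

[5] M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.

[6] A. Agarwal, S. Kakade, L. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.

[7] G. Li, Y. Wei, Y. Chi, Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900.

[8] A. Liu. Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480.

[9] D. Spielman, S.-H. Teng. Spectral sparsification of graphs. SIAM J. Computing, 2011.

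[10] M. Cohen et al. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. STOC, 2017.

[11] T. Chu et al. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. FOCS, 2018.

[12] A. Ahmadinejad, J. Peebles, E. Pyne, A. Sidford, S. Vadhan. Singular value approximation and sparsifying random walks on directed graphs. FOCS, 2023.

[13] R. Gandhi, S. Khuller, S. Parthasarathy, A. Srinivasan. Dependent rounding and its applications to approximation algorithms. J. ACM, 2006.

[14] N. Tishby, D. Polani. Information theory of decisions and actions. In *Perception-Action Cycle*, 2011.

[15] M. Geist, B. Scherrer, O. Pietquin. A theory of regularized Markov decision processes. ICML, 2019.

[16] A. Klyubin, D. Polani, C. Nehaniv. Empowerment: a universal agent-centric measure of control. IEEE CEC, 2005.

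[17] H. Touchette, S. Lloyd. Information-theoretic limits of control. Physical Review Letters, 2000.

[18] I. Tal, A. Vardy. How to construct polar codes. IEEE Trans. Information Theory, 2013.

[19] C. Dwork, S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. CRYPTO, 2008.

[20] J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.

[21] O. Bousquet, Y. Klochkov, N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. COLT, 2020.

[22] V. Feldman, J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. COLT, 2019.

## A Appendix

### A.1 Proofs

Each theorem is recalled after the lemmas it needs. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. We use Cheeger's inequality and the following two results, in which $\ell\ge1$, $N\ge2$ and $\eta=\sqrt{\ell/N}$.

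**Fact 1 (Matrix Bernstein [20]).** *Let $Y$ be a random matrix with at most $n$ rows and $n$ columns. Suppose $\|Y-\mathbb EY\|_{\rm op}\le R$ and $\mathbb E\|Y-\mathbb EY\|_{\rm op}^2\le\sigma^2$. Except with probability $2ne^{-\ell}$, the average of $N$ independent copies is within $2\eta\sigma+\eta^2R$ of $\mathbb EY$ in operator norm.*

**Fact 2 (Uniform stability [21], sharpening [22]).** *Let $\omega=(\omega_1,\dots,\omega_N)$ have i.i.d. coordinates, and let $x$ be a further independent copy. Suppose $|\varphi|\le\beta$, and that changing one coordinate of $\omega$ always changes $\varphi(\omega,x)$ by at most $\beta'$. Except with probability $e^{-\ell}$,*

$$\Big|\frac1N\sum_l\varphi(\omega,\omega_l)-\mathbb E_x\varphi(\omega,x)\Big|\le C(\beta'\ell\log N+\beta\eta).$$

#### Accumulating one-step errors

Fix $\pi_0$ and $\kappa\ge1$. Put $L=1+\log(nH)$ and $B=L+\kappa$. Let $\rho$ be the distribution on rows satisfying

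$$\rho(s,a)=\frac1{nH}+\gamma(\rho P)(s)\,\pi_0(a|s).$$

Call a kernel $Q$ *balanced* if $\gamma(\rho Q)(s)\pi_0(a|s)\le\rho(s,a)$ for all $s,a$. This holds whenever $\|\rho Q-\rho P\|\le1/(nH)$. For a distribution $\nu$ on rows, define

$$\mathrm{Dis}_Q(\nu)=\mathrm{KL}(\nu\|\rho)-\mathrm{KL}(\nu Q\|\rho Q)\ge0,\qquad \mathrm{Var}_Qv=Q(v^2)-(Qv)^2.$$

Let $v:\mathcal S\to[0,1]$, and let $\psi\ge0$ be a function on rows. We say that $Q$ *$\alpha$-tracks $Q'$ on $v$ with slack $\psi$* if, for all $\nu$ and $p\in\{1,2\}$,

$$|\nu(Q-Q')v^p|\le\alpha\big(\nu\,\mathrm{Var}_{Q'}v+\mathrm{Dis}_Q(\nu)/B+\nu\psi\big).\tag{1}$$

**Lemma 1.** *Let $Q$ be balanced and let $\mathrm{kl}_\pi$ be finite. Run $\pi$ in $Q$ from $s$, and let $\nu_t$ be the law of $(S_t,A_t)$. Let $k\le\infty$ and $\alpha\le1/2$. Suppose $Q$ $\alpha$-tracks $Q'$ with slack $\psi$ on each of the functions $(u_t)_{t\le k}$. Put $c_t=u_t-\gamma Q'_\pi u_{t+1}$ and*

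$$\Delta=\sum_{t<k}\gamma^t\,\mathbb Ec_t(S_t)+\gamma^k\,\mathbb Eu_k(S_k)-u_0(s),$$

$$Y=\sum_{t<k}\gamma^t\,\mathbb Ec_t^+(S_t),\qquad X=\frac{L+h^Q_\pi(s)}B+\sum_{t<k}\gamma^{t+1}\nu_t\psi,$$

*omitting the terminal term if $k=\infty$. Then $|\Delta|\le2\alpha(1+2Y+X)$. If $Q'=Q$, then also $\sum_{t<k}\gamma^{t+1}\nu_t\mathrm{Var}_Qu_{t+1}\le1+2Y$.*

*Proof.* Write $e_t=\mathrm{KL}(\nu_t\|\rho)\in[0,\log(nH)]$. Balance gives

$$e_{t+1}\le\mathrm{KL}(\nu_tQ\|\rho Q)+\mathbb E\,\mathrm{kl}_\pi(S_{t+1})+\log(1/\gamma).$$

Hence $\mathrm{Dis}_Q(\nu_t)\le e_t-e_{t+1}+\mathbb E\,\mathrm{kl}_\pi(S_{t+1})+\log(1/\gamma)$. Multiply by $\gamma^{t+1}$ and sum. Since $\gamma\log(1/\gamma)\le1-\gamma$,

$$\sum_t\gamma^{t+1}\mathrm{Dis}_Q(\nu_t)\le L+h^Q_\pi(s).\tag{2}$$

Let $V=\sum_{t<k}\gamma^{t+1}\nu_t\mathrm{Var}_{Q'}u_{t+1}$. Telescoping gives $\Delta=\sum_{t<k}\gamma^{t+1}\nu_t(Q-Q')u_{t+1}$. By (1) and (2), $|\Delta|\le\alpha(V+X)$.

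By Jensen's inequality, at each state,

$$\gamma\,\mathbb E_{a\sim\pi}(Q'u_{t+1})^2\ge(\gamma Q'_\pi u_{t+1})^2=(u_t-c_t)^2\ge u_t^2-2c_t^+.$$

Telescoping the second moments therefore gives

$$V\le1+2Y+\sum_{t<k}\gamma^{t+1}\nu_t(Q'-Q)u_{t+1}^2.$$

The last sum vanishes if $Q'=Q$, and in general it is at most $\alpha(V+X)$. Thus $V+X\le2(1+2Y+X)$. □

**Lemma 2.** *Suppose $h:\mathcal S\to[0,\kappa]$ satisfies $h\ge\mathrm{kl}_\pi+\gamma P_\pi h$. If a balanced kernel $Q$ $\alpha$-tracks $P$ on $h/\kappa$ with slack $1/H$, and $\alpha\le1/18$, then $h^Q_\pi\le2\kappa$.*

*Proof.* Apply Lemma 1 with $u_t=h/\kappa$ and $k=\infty$. Since $c_t\ge\mathrm{kl}_\pi/\kappa\ge0$, we have $h_\pi^Q(s)/\kappa\le Y\le1+\Delta$ and $X\le2+Y$. So $Y\le1+6\alpha(1+Y)$, which gives $Y\le2$. □

#### The sparse kernel

View a nonnegative matrix $w$ as a weighted bipartite graph on its nonzero rows and columns, with degrees $d_x$. Call it a *$\Lambda$-expander* if every function $F$ on its vertices satisfies

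$$\min_b\sum_xd_x(F_x-b)^2\le\Lambda\sum_{ij}w_{ij}(F_i-F_j)^2.\tag{3}$$

A *coupling* of $w$ is a nonnegative matrix with the same row and column sums. Let $\|\xi\|_*$ be the operator norm of $(\xi_{ij}/\sqrt{d_id_j})$. By Cauchy–Schwarz, every coupling $M$ has $\|M\|_*\le1$.

Fix $\alpha\le1/68$ and an integer $N$, and put $\Lambda=64\log_2^2(2n)$.

**Step 1: decompose.** Start with the flow $W_{ij}=\rho_iP_{ij}$, whose total weight is one. Whenever a current subgraph is not a $(\Lambda/2)$-expander, Cheeger's inequality supplies a cut of conductance at most $2/\sqrt\Lambda$. Remove the cut edges and recurse on both sides.

Charge each cut to the side with fewer vertices, in proportion to degree. Each vertex is charged at most $\log_2(2n)$ times, so at most half the total weight is removed. Repeat on the removed edges, for $\lceil\log_2(nH^2/\alpha)\rceil$ rounds in all.

This writes $W$ as a sum of $(\Lambda/2)$-expanders, called *pieces*, plus a remainder of weight at most $\alpha/(nH^2)$. The pieces from any one round are vertex-disjoint.

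**Step 2: sample forests.** Given a piece $w$, start with $M=w$. While the support of $M$ contains a cycle, let $Z$ alternate between $+1$ and $-1$ along it. Let $a,b>0$ be maximal with $M+aZ\ge0$ and $M-bZ\ge0$. Move to the first matrix with probability $b/(a+b)$, and otherwise to the second.

Each move deletes an edge and preserves both the degrees and the expectation. The result is a coupling supported on a forest, with $\mathbb EM=w$. Let $\tilde w$ be the average of $N$ independent copies.

**Step 3: assemble.** Replace each $w$ by $\tilde w$. Move each row's remainder onto one fixed entry of its support. Divide row $i$ by $\rho_i$ to obtain $\tilde P$.

The size of $\tilde P$ is at most $n+2nN\lceil\log_2(nH^2/\alpha)\rceil$. Only the remainder alters column sums, so $\tilde P$ is balanced. For any $v:\mathcal S\to[0,1]$, the remainder contributes at most $\alpha/H$ to each entry of $|(\tilde P-P)v|$.

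To analyze a piece, let $f$ be a function on its rows, with degree-weighted mean $\bar f$. Put

$$E=\sum_id_i(f_i-\bar f)^2,\qquad V_w(F)=\sum_{ij}w_{ij}f_i^2(F_i-F_j)^2.$$

The quantity $E$ is the same for $w$ and $\tilde w$.

**Lemma 3.**

*(a) If $w$ is a $\Lambda$-expander and $b$ is a degree-weighted median of $F$, then for all $f$ and $\tau>0$,*

$$\bar f^2\sum_xd_x\min\{(F_x-b)^2,\tau^2\}\le16\Lambda\big(V_w(F)+\tau^2E\big).$$

*(b) If $\xi$ has zero row and column sums, then for all $f$, all $z$ on columns and all $b\in\mathbb R$,*

$$\Big|\sum_{ij}\xi_{ij}f_i^2z_j\Big|\le2\|\xi\|_*\Big(E\,\bar f^2\sum_jd_j(z_j-b)^2\Big)^{1/2}+E\max_i\frac{|(\xi z)_i|}{d_i}.$$

*(c) Let $Q$ be $P$, or a sampled kernel whose pieces are $\Lambda$-expanders. Let $f=\sqrt{\nu/\rho}$. For $v:\mathcal S\to[0,1]$, let $F^{Q,v}$ equal $Qv$ on rows and $v$ on columns. Summing over the pieces of $Q$, for $p\in\{1,2\}$,*

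$$\sum E\le\Lambda\,\mathrm{Dis}_Q(\nu),\qquad\sum V_w\big((F^{Q,v})^p\big)\le4\,\nu\,\mathrm{Var}_Qv.$$

*Proof.* (a) Clip $F$ to $[b-\tau,b+\tau]$, obtaining $F'$. A median is within one standard deviation of the mean, so (3) gives

$$\sum_xd_x(F'_x-b)^2\le2\Lambda\sum_{ij}w_{ij}(F'_i-F'_j)^2.$$

Multiply by $\bar f^2$. On each edge use $\bar f^2\le2f_i^2+2(f_i-\bar f)^2$ and $|F'_i-F'_j|\le\min\{|F_i-F_j|,2\tau\}$.

(b) Expand $f^2=\bar f^2+2\bar f(f-\bar f)+(f-\bar f)^2$. The first term contributes zero. In the second, replace $z$ by $z-b$ and use the operator norm. Bound the third row by row.

(c) Put $x=\nu/\rho$ and $y=\nu Q/\rho Q$. Then

$$\mathrm{Dis}_Q(\nu)=\sum_{ij}\rho_iQ_{ij}\Big(x_i\log\frac{x_i}{y_j}-x_i+y_j\Big)\ge\sum_{ij}\rho_iQ_{ij}(\sqrt{x_i}-\sqrt{y_j})^2.$$

Applying (3) on each piece proves the first claim. The second follows from the definition of variance and from $|a^2-b^2|\le2|a-b|$ on $[0,1]$. □

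The next lemma is the main estimate. It fixes the function but holds for every $f$ at once, and hence for every distribution that a planner might produce.

**Lemma 4.** *Fix a piece $w$, a function $F$ from its vertices to $[0,1]$, and $\theta\in[\eta,1]$. Except with probability $4n^2e^{-\ell}$, every $f$ satisfies*

$$\Big|\sum_{ij}(\tilde w-w)_{ij}f_i^2F_j\Big|\le C\Lambda\frac\eta\theta\big(V_w(F)+\theta^2E\big).\tag{4}$$

*Proof.* Let $b$ be a median of $F$. Write $V=V_w(F)$ and $\zeta_i=\sum_j(\tilde w-w)_{ij}F_j$. Define

$$\sigma_i^2=\frac1{d_i}\sum_jw_{ij}(F_j-F_i)^2,\qquad s_i^2=\frac1{d_i}\sum_jw_{ij}(F_j-b)^2,\qquad T=\{i:s_i\le\theta\},$$

$$\Phi=\sum_id_i\min\{s_i^2,\theta^2\}+\theta^2\sum_jd_j(F_j-b)^2.$$

These four objects depend on neither $f$ nor the sample. We have $s_i^2\le2\sigma_i^2+2(F_i-b)^2$ and $\bar f^2\sum_id_i\min\{\sigma_i^2,\theta^2\}\le2V+2\theta^2E$. Lemma 3(a), with $\tau=\theta$ and with $\tau=1$, therefore gives

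$$\bar f^2\Phi\le52\Lambda(V+\theta^2E).\tag{5}$$

We now apply Fact 1 to three statistics of a random coupling $M$.

*Single rows.* The variable $\sum_jM_{ij}F_j$ lies in $[0,d_i]$. Centering $F$ at $F_i$ or at $b$ and applying Cauchy–Schwarz bounds its variance by $d_i^2\min\{\sigma_i^2,s_i^2\}$. Hence

$$|\zeta_i|\le2\eta d_i(\min\{\sigma_i,s_i\}+\theta).\tag{6}$$

*The vector of rows in $T$.* Let $Y_i=d_i^{-1/2}\sum_jM_{ij}(F_j-b)$ for $i\in T$. Then $\|Y\|_2^2\le\sum_{i\in T,\,j}M_{ij}(F_j-b)^2$. The right side has mean at most $\Phi$. Because column sums are fixed, it never exceeds $\Phi/\theta^2$. Hence

$$\Big(\sum_{i\in T}\zeta_i^2/d_i\Big)^{1/2}\le4\eta\sqrt\Phi.\tag{7}$$

*The sum over $T$.* Let $y_j=\sum_{i\in T}(M-w)_{ij}$ and $Y=\sum_jy_j(F_j-b)$. Fixed column sums give $y_j=-\sum_{i\notin T}(M-w)_{ij}$. So

$$|Y|\le\sum_j|y_j|\le2\sum_{i\notin T}d_i\le2\Phi/\theta^2.$$

Cauchy–Schwarz also gives

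$$Y^2\le\frac{2\Phi}{\theta^2}\sum_{i\in T,\,j}(M+w)_{ij}(F_j-b)^2,$$

so $\mathbb EY^2\le4\Phi^2/\theta^2$. Hence

$$\Big|\sum_{i\in T}\zeta_i\Big|\le6\eta\Phi/\theta.\tag{8}$$

These are at most $n+2$ events, none involving $f$. When they all hold, split

$$\sum_if_i^2\zeta_i=\sum_{i\notin T}f_i^2\zeta_i+\bar f^2\sum_{i\in T}\zeta_i+2\bar f\sum_{i\in T}(f_i-\bar f)\zeta_i+\sum_{i\in T}(f_i-\bar f)^2\zeta_i.$$

By (6), $|\zeta_i|\le(\eta/\theta)d_i(\sigma_i^2+3\theta^2)$. Also $\theta^2\sum_{i\notin T}d_if_i^2\le2\bar f^2\Phi+2\theta^2E$. The first term is thus at most $(\eta/\theta)(V+6\bar f^2\Phi+6\theta^2E)$ in absolute value.

By (8), (7) and (6), respectively, the other three terms are at most

$$6\frac\eta\theta\bar f^2\Phi,\qquad4\frac\eta\theta(\bar f^2\Phi+\theta^2E),\qquad4\eta\theta E$$

in absolute value. Now apply (5). □

Set $\theta=(\Lambda B)^{-1/2}$ and fix a finite list $\mathcal F$ of test functions $\mathcal S\to[0,1]$. Call a sample *good* if every piece satisfies $\|\tilde w-w\|_*\le6\eta$, and also satisfies (4) for $F=(F^{P,v})^p$, for all $v\in\mathcal F$ and $p\in\{1,2\}$.

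**Lemma 5.** *Let $\ell=C\log(nH|\mathcal F|/(\alpha\delta))$ and $N\ge C\ell\Lambda^3B/\alpha^2$. The sample is good with probability at least $1-\delta/2$. For a good sample, every $\tilde w$ is a $\Lambda$-expander, and $\tilde P$ $\alpha$-tracks $P$ on each $v\in\mathcal F$ with slack $1/H$.*

*Proof.* The choice of $N$ gives $\eta\le c\alpha\theta/\Lambda$. The probability bound follows from Fact 1, Lemma 4 and a union bound.

Since degrees are preserved, replacing $w$ by $\tilde w$ changes $\sum w_{ij}(F_i-F_j)^2$ by at most $6\eta\min_b\sum_xd_x(F_x-b)^2$. As $w$ is a $(\Lambda/2)$-expander and $6\eta\le1/\Lambda$, the matrix $\tilde w$ is a $\Lambda$-expander.

Finally, take $f=\sqrt{\nu/\rho}$ and sum (4) over pieces. Use Lemma 3(c) for $P$ to bound $\sum V_w$, and for $\tilde P$ to bound $\sum E$. Adding the remainder gives (1). □

**Theorem 1 (restated).** *For finite $\mathcal R$, $\mathcal V$ and $\Pi$, with policies of information at most $\kappa$, some kernel of size $\tilde O(n(1+\kappa)/\epsilon^2)$ is AVE with tolerance $\epsilon$ at every order $k\le\infty$.*

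*Proof.* We may assume $\kappa\ge1$. Put $\alpha=\epsilon/68$ and $k_0=\lceil H\log(1/\alpha)\rceil$. Let $\mathcal F$ contain $h_\pi^P/\kappa$, $v_\pi$ and $\mathcal T_\pi^jv$ for $0\le j\le k_0$, over all the given tasks, policies and functions. Take a good sample. Lemma 2 gives $h_\pi^{\tilde P}\le2\kappa$.

For $k\le k_0$, apply Lemma 1 with $Q=\tilde P$, $Q'=P$ and $u_t=\mathcal T_\pi^{k-t}v$. Then $c_t=r_\pi$, $Y\le1$ and $X\le3$. Moreover $\Delta=(\tilde{\mathcal T}_\pi^kv-\mathcal T_\pi^kv)(s)$, so the error is at most $12\alpha$. Taking $u_t=v_\pi$ gives the same bound for $k=\infty$.

For finite $k>k_0$, each iterate is within $\gamma^k\le\alpha$ of its limit, so the error is at most $14\alpha$. □

#### Planning

We first convert influence into information by changing the action set.

**Lemma 6.** *Write $A=|\mathcal A|$. There are an action set $\mathcal Z$ of cardinality $O(A\log(AH))$, a kernel $P^\circ$ and a reference policy $\pi_0$ for $\mathcal Z$, and distributions $q_{s,a}$ on $\mathcal Z$, such that*

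$$P(\cdot|s,a)=\sum_zq_{s,a}(z)P^\circ(\cdot|s,z),\qquad\mathrm{KL}(q_{s,a}\|\pi_0(\cdot|s))\le8A^3I(s)+1/H.$$

*Proof.* Fix $s$. Let $\bar P$ be the average of the distributions $P(\cdot|s,a)$. On its support put $\phi_a(j)=P(j|s,a)/\bar P(j)$ and $\tau(j)=1-\min_a\phi_a(j)$. Round $\tau(j)$ up to $t(j)\in\{1,1/2,\dots,2^{-b}\}$, where $b=\lceil\log_2(AH)\rceil$.

Draw $j\sim\bar P$, and then draw $z=(t(j),a')$ with probability

$$\frac{\phi_{a'}(j)-1+t(j)}{A\,t(j)}.$$

These numbers are nonnegative and sum to one over $a'$. Let $\pi_0(\cdot|s)$ be the law of $z$. Let $P^\circ(\cdot|s,z)$ be the conditional law of $j$, taking $\bar P$ when $z$ has probability zero.

For $z=(t,a')$ put $\phi_a^z=1-t+tA\,\mathbf 1\{a=a'\}\ge0$. Direct substitution gives $\mathbb E[\phi_a^z\mid j]=\phi_a(j)$. Hence $q_{s,a}(z)=\pi_0(z|s)\phi_a^z$ is a distribution and satisfies the mixture identity.

Bounding KL divergence by chi-square divergence gives

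$$\mathrm{KL}(q_{s,a}\|\pi_0)\le\mathbb E(\phi_a^z-1)^2\le A^2\,\mathbb Et^2\le4A^2\,\mathbb E\tau^2+1/H.$$

Finally, $x\log x-x+1\ge(1-x)_+^2/2$. Therefore $\mathbb E\tau^2\le\sum_a\mathbb E(1-\phi_a)_+^2\le2AI(s)$. □

A policy $\pi$ now *lifts* to the policy $\sum_a\pi(a|s)q_{s,a}$, which induces the same state dynamics. Put

$$h(s)=1+8A^3\max_\pi\mathbb E_{\pi,P}\Big[\sum_t\gamma^tI(S_t)\ \Big|\ S_0=s\Big].$$

By convexity of KL divergence and the Bellman inequality, this one function satisfies the hypothesis of Lemma 2 for every lifted policy, with $\kappa=1+8A^3\chi$. Mixing with $q_{s,a}$ turns any kernel for $\mathcal Z$ into a kernel for $\mathcal A$, and multiplies its size by at most $A$.

We treat two planning problems together.

- **Regularized.** Policies have finite $\mathrm{kl}_\pi$, the payoff is $R_\pi=r_\pi-\lambda\,\mathrm{kl}_\pi$, and $\kappa=1/\lambda$.
- **Lifted.** Policies act through their lifts, the payoff is $R_\pi=r_\pi$, and $\kappa=1+8A^3\chi$. Here $P$ and $n$ refer to the lifted environment.

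Let $J_\pi^Q$ be the discounted payoff under $Q$, and let $u^Q=\max_\pi J_\pi^Q$. In both problems $R_\pi\le1-\gamma$ and $u^Q\in[0,1]$. The gap $u^Q-R_\pi-\gamma Q_\pi u^Q$ is nonnegative, and it vanishes for an optimal policy [15].

Call $Q$ *tame* if $h_\pi^Q\le2\kappa(2-J_\pi^Q)$ for all $\pi$. In the regularized problem every kernel is tame, since $\lambda h_\pi^Q\le1-J_\pi^Q$. In the lifted problem, Lemma 2 shows that $P$ is tame, and that every good sample is tame if $h/\kappa\in\mathcal F$.

**Lemma 7.** *Let $Q$ be balanced and tame, and suppose it $\alpha$-tracks $Q'$ on $u=u^{Q'}$. Suppose the slack satisfies $\sum_t\gamma^{t+1}\nu_t\psi\le4(2-J_\pi^Q(s))$ for every policy and start state. Then*

$$\|u^Q-u^{Q'}\|\le68\alpha.$$

*If $\alpha\le1/68$, then every policy also satisfies $J_\pi^Q\ge u-\Gamma-68\alpha(1+\Gamma)$. Here $\Gamma$ is the expected discounted sum of $g=u-R_\pi-\gamma Q'_\pi u$ when $\pi$ is run in $Q$.*

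*Proof.* The first claim is trivial if $\alpha>1/68$. Otherwise apply Lemma 1 with $u_t=u$. Then $\Delta=J_\pi^Q+\Gamma-u$ and $Y\le1+\Gamma$. Also

$$X\le7(2-J_\pi^Q)\le7(2+\Gamma+|\Delta|).$$

Thus $|\Delta|\le2\alpha(17+9\Gamma+7|\Delta|)$, and so $|\Delta|\le68\alpha(1+\Gamma)$.

This proves the lower bound. It also gives $J_\pi^Q\le u+68\alpha$ for every $\pi$. A policy optimal for $Q'$ has $\Gamma=0$, which completes the first claim. □

**Proposition 1.** *In either planning problem, for a finite set of tasks, some $N=\tilde O(B/\epsilon^2+B^2/\epsilon)$ makes $\tilde P$ $\epsilon$-sufficient for all of them with probability at least $1-\delta$.*

*Proof.* By a union bound it is enough to treat one task. Put $u=u^P$ and $\alpha=c\epsilon$. Let $\mathcal F$ contain $u$, and also $h/\kappa$ in the lifted problem. Choose $N$ to satisfy Lemma 5 and

$$\Lambda^2\alpha\eta+\Lambda^3B\eta^2\log N\le\alpha/B.\tag{9}$$

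This is possible within the stated bound.

Write the sample as $\omega=(\omega_1,\dots,\omega_N)$, where $\omega_l$ contains the $l$-th coupling of every piece. Let $\tilde u_\omega$ be the model's optimal value. For good $\omega$, Lemmas 5 and 7 give

$$\|\tilde u_\omega-u\|\le68\alpha.\tag{10}$$

We will show that $P$ tracks $\tilde P$ on $\tilde u_\omega$. Lemma 4 does not apply directly, because this function depends on the sample.

*Stability.* Let good samples $\omega,\omega'$ differ in $t$ coordinates, and let $\tilde P,\tilde P'$ be their kernels. On each piece, $\xi=\tilde w'-\tilde w$ has $\|\xi\|_*\le2t/N$. Also $|(\xi F)_i|\le d_it/N$ for every $F$ with values in $[0,1]$. Lemma 3(b), followed by Lemma 3(a) with $\tau=1$, gives

$$\Big|\sum_{ij}\xi_{ij}f_i^2F_j\Big|\le C\Lambda\frac tN\big(V_{\tilde w}(F)+E\big).$$

By Lemma 3(c), $\tilde P'$ tracks $\tilde P$ on every function, with parameter $C\Lambda^2Bt/N$ and zero slack. Lemma 7 then yields

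$$\|\tilde u_\omega-\tilde u_{\omega'}\|\le C\Lambda^2Bt/N.$$

So each coordinate of $\tilde u_\omega$ is Lipschitz in Hamming distance on the set of good samples. Extend it to all samples with the same constant, by McShane's formula. Clip the extension to $[u-68\alpha,u+68\alpha]\cap[0,1]$. By (10), this leaves it unchanged on good samples.

*Row errors.* Fix $p\in\{1,2\}$ and put $z=\tilde u_\omega^p-u^p$, so that $|z|\le\beta:=136\alpha$. For each piece and each row $i$, apply Fact 2 to $\varphi(\omega,M)=(Mz)_i/d_i$, with $\beta'=C\Lambda^2B/N$. With probability at least $1-\delta/2$, all pieces, all rows and both values of $p$ satisfy

$$|((\tilde w-w)z)_i|/d_i\le C(\Lambda^2B\eta^2\log N+\alpha\eta).\tag{11}$$

Fix a good sample for which (11) holds, and drop the subscript $\omega$.

*Tracking in reverse.* On a piece, let $F=(F^{P,u})^p$ and $\tilde F=(F^{\tilde P,\tilde u})^p$, with medians $b_1$ and $b_2$. Let $b$ be $b_2-b_1$ clipped to $[-\beta,\beta]$. Then

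$$|z_j-b|\le\min\{2\beta,\ |F_j-b_1|+|\tilde F_j-b_2|\}.$$

Write $V=V_w(F)+V_{\tilde w}(\tilde F)$. Lemma 3(a), applied to $w$ and to $\tilde w$ with $\tau=2\beta$, gives

$$\bar f^2\sum_jd_j(z_j-b)^2\le C\Lambda(V+\alpha^2E).$$

Now split $\tilde u^p=u^p+z$. Use (4) for the first part, and Lemma 3(b) with (11) for the second. This gives

$$\Big|\sum_{ij}(\tilde w-w)_{ij}f_i^2\tilde u_j^p\Big|\le C\Lambda\frac\eta\theta(V+\theta^2E)+C(\Lambda\alpha\eta+\Lambda^2B\eta^2\log N)E.$$

Sum over pieces with Lemma 3(c), this time using $\sum E\le\Lambda\,\mathrm{Dis}_P(\nu)$, and add the remainder. By (9), $P$ tracks $\tilde P$ on $\tilde u$ with parameter $C\alpha$ and slack $\psi=1/H+\mathrm{Var}_Pu$.

*Conclusion.* For any policy run in $P$, the last claim of Lemma 1 gives

$$\sum_t\gamma^{t+1}\nu_t\mathrm{Var}_Pu\le1+2(1+u-J_\pi^P).$$

So $\psi$ meets the hypothesis of Lemma 7, which we apply with $Q=P$ and $Q'=\tilde P$.

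If $\pi$ is within $\epsilon/(2H)$ of optimal in the model, its gap satisfies $g\le\tilde u-J_\pi^{\tilde P}\le\epsilon/(2H)$. Hence $\Gamma\le\epsilon/2$. Lemma 7 and (10) give $J_\pi^P\ge u-\epsilon/2-C\alpha$. This is at least $u-\epsilon$ when $c$ is small enough. □

**Theorem 2 (restated).** *For $\lambda\in(0,1]$ and finite $\mathcal R$, size $\tilde O(n(\lambda^{-1}\epsilon^{-2}+\lambda^{-2}\epsilon^{-1}))$ is enough for $\epsilon$-sufficiency under the regularized objective.*

*Proof.* Apply Proposition 1 to the regularized problem, where $B=L+1/\lambda$. □

**Theorem 3 (restated).** *Suppose the influence is at most $\chi$, with $\chi\ge1$, and the given sets are finite. Up to a factor $|\mathcal A|^{O(1)}$, size $\tilde O(|\mathcal S|\chi/\epsilon^2)$ is enough for AVE at every order, and size $\tilde O(|\mathcal S|(\chi/\epsilon^2+\chi^2/\epsilon))$ is enough for $\epsilon$-sufficiency under the ordinary objective.*

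*Proof.* Every lifted policy has information at most $\kappa=1+8A^3\chi$. The proof of Theorem 1 uses the reward only through $r_\pi$, so it applies to the lifted environment and gives the first claim. Proposition 1 gives the second. In both cases, mix the sparse lifted kernel with $q_{s,a}$. This preserves the model's state dynamics under every original policy. □

#### The lower bound

**Theorem 4 (restated).** *For the parameters given in Section 5, some environment requires size $\Omega(|\mathcal S|\kappa/(\epsilon^2\log^2(|\mathcal S|H)))$ for either (a) approximate proper value equivalence or (b) $\epsilon$-sufficiency.*

*Proof.* We define one environment for each sign array $\sigma\in\{\pm1\}^{[K]\times[G]\times[D]}$.

- From a root, the two actions navigate a binary tree whose $K$ leaves are *hubs*.
- At hub $x$, actions have no effect. After a geometric waiting time, the process moves to the *offer* $(g,y,\sigma_{xgy})$, with $(g,y)$ uniform.
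- At an offer, one action declines and returns to the root. The other accepts and moves to an absorbing copy of the offer.
- A separate *gate* state has one action leading to the root and one leading to an absorbing *safe* state.

There are $2K+1+4GD\le7K$ states.

Since $H\ge4Gd$, we have $\gamma^d\ge1-1/(4G)$. Choose the waiting time $T\ge1$ so that $\mu=\mathbb E\gamma^T$ satisfies $\gamma^d\mu=G/(G+1)$. This is possible because the required value obeys

$$\frac G{G+1}\le\mu\le1-\frac1{4G}\le\gamma.$$

A circuit from the root back to the root contains $d$ decisions and has expected discount $G/(G+1)$. The expected discounted number of decisions from any state is therefore at most $d(G+2)\le\kappa$. This bounds the influence. It also bounds the information of every policy that is uniform where actions have no effect.

*Tasks.* Let $e_1,\dots,e_D$ be the rows of a $\pm1$ Hadamard matrix. A task is indexed by $(x,g,l,\vartheta)$, where $\vartheta\in[0,1]$ is a multiple of $\epsilon$. In units of $1-\gamma$, its reward per step is

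- $1/2$ at hub $x$;
- $3/4+b\,e_l(y)/16$ at the absorbing copy of $(g,y,b)$;
- $\vartheta$ at the safe state;
- zero elsewhere.

Let $\Pi$ consist of the policies $\pi_{xg}$ that steer to hub $x$, accept exactly the offers in group $g$, and are uniform elsewhere. Put

$$p_x=\frac34+\frac1{16D}\sum_y\sigma_{xgy}e_l(y).$$

The value $U$ of $\pi_{xg}$ at the root satisfies

$$U=\gamma^{d-1}\Big[\frac{1-\mu}2+\mu\gamma\Big(\frac{p_x}G+\Big(1-\frac1G\Big)U\Big)\Big].$$

Thus $U=p_x/2+U_0$, where $U_0\in[0,1/4]$ does not depend on $\sigma$.

This value is optimal at the root. Indeed, $0\le U\le21/32$, while accepted offers are worth at least $22/32$ in group $g$ and zero in other groups. So the acceptance rule is greedy. Choosing another hub gains at most $1/(8G)$ from its offers and forfeits $(1-\mu)/2\ge1/(8G)$. So hub $x$ is also greedy, and $U$ solves the Bellman optimality equation.

*Separation.* Greedy packing and Hoeffding's inequality give at least $e^{KGD/8}$ arrays, any two of which differ in at least a quarter of their entries. For two such arrays, some block $(x,g)$ differs in at least $D/4$ entries. By Parseval's identity, some $l$ then satisfies

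$$\Big|\frac1D\sum_y(\sigma-\sigma')_{xgy}\,e_l(y)\Big|\ge\frac1{\sqrt D}.$$

For that choice, $|U-U'|\ge1/(32\sqrt D)=8\epsilon$.

Choose $\vartheta$ between $U$ and $U'$, at distance at least $3\epsilon$ from both. The two environments then have opposite optimal actions at the gate, and the wrong action loses at least $3\gamma\epsilon>\epsilon$. No deterministic policy is $\epsilon$-optimal for this task in both environments.

*Counting.* Suppose every environment in the packing has a kernel of size at most $t$ satisfying (a) or (b). At least half of these kernels satisfy the same one of the two conditions. Round them to kernels whose entries are multiples of $1/q$, where $q=\lceil8|\mathcal S|H^2/\epsilon\rceil$, without enlarging their supports. Each row changes by at most $2|\mathcal S|/q$ in $\ell_1$ norm, so every policy value changes by at most $\epsilon/(4H)$.

No two of the rounded kernels coincide. In case (a), equality would imply $|U-U'|\le3\epsilon$. In case (b), a deterministic optimal policy of the common rounded kernel would be within $\epsilon/(2H)$ of optimal in both models. It would then be $\epsilon$-optimal in both environments.

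There are at most $(2|\mathcal S|^2(q+1))^t$ rounded kernels. Hence $t\ge c\,KGD/\log(KH)$. Substituting $K\ge|\mathcal S|/7$, $G=\kappa/(3d)$ and $D=(256\epsilon)^{-2}$ gives the bound. □
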